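\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newcommand{\s}{\mathbf{s}}

\title{A Counting Proof of Convergence for Impact-Blind\\ Resource Selection with Two Agent Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Schelling Resource Selection Game, red and blue agents choose among resources and want their own color to make up at least a $\tau$-fraction of the users of their choice. Impact-blind agents judge a resource by its composition before they join it. Gadea Harder, Krogmann, Lenzner and Skopalik proved that $n$ such agents reach an equilibrium within $O(n^5)$ improving moves. A recent entropy potential, which also handles impact-aware agents and more colors, gives $O(n^3)$ moves. Both proofs compute the change of a real-valued potential and then estimate how small it can be.

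We prove the theorem by counting. Rank the resources by their red fraction and count the red--blue pairs in which the red agent is ranked higher. Every impact-blind improving move increases this count. Hence, for two colors, any $\tau$ and any access restrictions, impact-blind dynamics stop after at most $n^2/4$ moves. A short reduction also recovers the efficient computation of $2$-approximate impact-aware equilibria for two colors.
\end{abstract}

\section{Introduction}
People who choose a school, a club or a neighborhood often care about who else makes the same choice. The Schelling Resource Selection Game of \citet{GKLS} models this by combining resource selection with the threshold preferences of \citet{Schelling}. In many such situations, the composition of a group is public but its size is not. A family may know the share of pupils of its own background at another school without knowing how much its own arrival would change this share. Agents who act on the published share alone are called \emph{impact-blind}.

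The central existence theorem for the game says that such agents, moving one at a time and without coordination, settle after polynomially many moves. In this paper, we show that the reason is a sorting process. If the resources are lined up from reddest to bluest, then red agents only move towards the red end and blue agents only move towards the blue end. Counting the pairs of agents that are already in the right order turns this remark into a proof.

\subsection{Model and Notation}
An instance of the \emph{Schelling Resource Selection Game (SRSG)} consists of a threshold $\tau\in[0,1]$ and a bipartite graph $G$ between a set $Q$ of $k$ \emph{resources} and a set of $n$ \emph{agents}. Its $m$ edges specify who has access to which resource. There are $r$ red and $b=n-r$ blue agents. Every agent has access to some resource, and we discard resources that nobody can access, so $n,k\le m$. Runtimes count arithmetic operations at unit cost.

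A \emph{strategy profile} $\s$ assigns to each agent $a$ an accessible resource $\s(a)$. When $\s$ is clear, $r_q$ and $b_q$ are the numbers of red and blue users of resource $q$. A non-empty resource has \emph{red fraction} $\rho_R(q)=r_q/(r_q+b_q)$ and \emph{blue fraction} $\rho_B(q)=1-\rho_R(q)$. A red agent $a$ on $q$ has \emph{utility} $u(a,\s)=\min\{\rho_R(q),\tau\}$.

Suppose that $a$ switches to another accessible resource $q'$. This is an \emph{impact-aware improving move} if it increases her utility. It is an \emph{impact-blind improving move} if, before the switch,
\[
\min\{\rho_R(q'),\tau\}>u(a,\s),\qquad\text{or}\qquad q'\text{ is empty and }u(a,\s)<\tau .
\]
For blue agents, replace $\rho_R$ by $\rho_B$ throughout. A profile without improving moves of the respective kind is an \emph{impact-aware equilibrium (IAE)} or an \emph{impact-blind equilibrium (IBE)}. In a \emph{$2$-approximate IAE}, no agent can more than double her utility by switching. The game has the \emph{impact-blind finite improvement property (IB-FIP)} if it admits no infinite sequence of impact-blind improving moves.

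\subsection{Related Work}
\citet[Theorem~4]{GKLS} prove that, for every $\tau$, the SRSG has the IB-FIP and an IBE can be computed in time $O(n^5m)$. This is the theorem that we reprove. Their potential is the social welfare at $\tau=1$. They expand its change under a move as a rational function and show that the gain exceeds $1/n^4$. They also give a faster greedy algorithm, which processes the resources in order of their red fractions, and they compute $2$-approximate IAE in time $O(n^5m)$.

Closest to our work, and the simplest earlier proof that we know, is the entropy potential of \citet{Alimi}. For two colors it is $\sum_q\log\binom{r_q+b_q}{r_q}$. Cancelling factorials shows that a move changes it by the logarithm of a ratio of two fractions. This logarithm has absolute value $\Omega(1/n^2)$, and the potential is $O(n)$ by the multinomial theorem, which gives $O(n^3)$ moves. Their result is more general than ours, since it covers impact-aware moves and any number of colors.

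Our potential has classical ancestors. It is a variant of the Gini index of segregation \citep{Duncan}, and the growth of this index when a person moves to a unit with a larger share of her own group is known as the principle of transfers \citep{James}. That sorting by ratios is optimal, the first step of our proof, is the ratio rule of \citet{Smith} from scheduling. In other Schelling models, potentials have been obtained from pairs of neighbors \citep{CLM} and related to the dissimilarity index \citep{Grauwin}. We are not aware of an earlier use of the Gini index, or of our pair count, to bound the dynamics of the SRSG.

\subsection{Our Contribution}
We give a self-contained proof of Theorem~4 of \citet{GKLS}, for every threshold and every access graph. Our potential is the size of a set of red--blue pairs. This removes the three calculations that both earlier proofs rely on. No formula for the change of the potential is needed, because a move loses no pair and gains one. No estimate of the smallest gain is needed, because the potential is an integer. And its range is evident, because there are only $rb$ pairs. The only algebra left is one cross-multiplication.

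The proof also gives a better bound. At most $rb\le n^2/4$ impact-blind improving moves can occur, compared to $O(n^5)$ and $O(n^3)$ before. Like the model and the proof of \citet{GKLS}, our argument is for two colors.\footnote{A footnote of \citet{GKLS} asserts, without proof, that their theorem extends to more colors. This extension follows from \citet{Alimi}. We do not reprove it.}

As a by-product, we derive the approximation theorem of \citet[Theorem~7]{GKLS} by adding two dummy agents to each resource.

\section{Equilibrium Existence and Computation}
In this section, we define the potential, show that it grows with every impact-blind improving move, and read off the main theorem.

A \emph{ranking} is a linear order of the resources. Given a profile and a ranking, a pair of a red and a blue agent is \emph{sorted} if the red agent's resource is ranked strictly above the blue agent's resource. Let
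\[
\Phi(\s)=\text{the maximum, over all rankings, of the number of sorted pairs in }\s .
\]
Exchanging the two colors does not change $\Phi$, since rankings can be reversed.

\begin{lemma}\label{lem:count}
For any $\tau\in[0,1]$, an impact-blind improving move increases $\Phi$.
\end{lemma}
\begin{proof}
By symmetry, let a red agent $a$ move from $q$ to $q'$, changing $\s$ to $\s'$. Rank the resources by decreasing red fraction in $\s$, with empty resources on top and ties broken arbitrarily.

This ranking attains $\Phi(\s)$. Indeed, if it puts $p$ above $p'$, then these two resources contribute $r_pb_{p'}$ sorted pairs, while in the opposite order they would contribute $r_{p'}b_p$. We have $r_pb_{p'}\ge r_{p'}b_p$, since this is $\rho_R(p)\ge\rho_R(p')$ cross-multiplied, or $0\ge0$ if one of them is empty.

Now keep the ranking and let $a$ move. As the move is impact-blind improving, $q'$ is ranked above $q$, so every sorted pair stays sorted. Also, $q$ has a blue user, as otherwise $a$ would already have utility $\tau$. This user and $a$ form a new sorted pair. Hence $\Phi(\s')\ge\Phi(\s)+1$.
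\end{proof}

\begin{theorem}\label{thm:main}
For any $\tau\in[0,1]$, every sequence of impact-blind improving moves in an SRSG with $r$ red and $b$ blue agents has length at most $rb\le n^2/4$. In particular, the game has the IB-FIP, and an IBE can be computed in time $O(n^2m)$.
\end{theorem}
\begin{proof}
The potential $\Phi$ is an integer between $0$ and $rb$, so Lemma~\ref{lem:count} gives the bound. To compute an IBE, start anywhere and perform impact-blind improving moves until none is left. Counting the users of all resources and scanning the edges finds such a move, if one exists, in time $O(m)$.
\end{proof}

Note that the proof never compares the thresholds of different agents, so it remains valid if each agent has her own threshold in $[0,1]$. The proof of Lemma~\ref{lem:count} also yields the closed form
\[
\Phi(\s)=\sum_{\{p,q\}}\max\{r_pb_q,\;r_qb_p\},
\]
where the sum is over unordered pairs of distinct resources. For comparison, the Gini index of segregation is $\frac1{rb}\sum_{\{p,q\}}|r_pb_q-r_qb_p|$.

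An impact-aware agent may move down in the ranking, and then the count can drop.

\begin{observation}
For $\tau=1$, there is an impact-aware improving move that decreases $\Phi$.
\end{observation}
\begin{proof}
Take three resources with $(r_q,b_q)$ equal to $(2,3)$, $(0,1)$ and $(2,6)$. A red agent who moves from the first to the second improves from $\frac25$ to $\frac12$, while $\Phi$ changes from $2+12+2=16$ to $3+6+6=15$.
\end{proof}

\section{Equilibrium Approximation}
Nevertheless, Theorem~\ref{thm:main} yields almost stable profiles for impact-aware agents. The idea is add-one smoothing, as in Laplace's rule of succession. Let $G^+$ arise from $G$ by adding, for every resource, one red and one blue \emph{dummy agent} who can access only this resource.

\begin{lemma}\label{lem:dummy}
Removing the dummies from an IBE of $G^+$ for threshold $1$ yields a $2$-approximate IAE of $G$ for every $\tau\in[0,1]$.
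\end{lemma}
\begin{proof}
It suffices to consider $\tau=1$, since $x'\le2x$ implies $\min\{x',\tau\}\le2\min\{x,\tau\}$. By symmetry, consider a red agent of $G$ who uses $q$ and has access to $q'\ne q$. All counts below exclude the dummies. If $r_q\ge b_q$, her utility is at least $\frac12$ and we are done. Otherwise $1\le r_q<b_q$, and her utility after switching to $q'$ is
\[
\frac{r_{q'}+1}{r_{q'}+b_{q'}+1}\;\le\;\frac{r_{q'}+1}{b_{q'}+1}\;\le\;\frac{r_q+1}{b_q+1}\;\le\;\frac{2r_q}{r_q+b_q}.
\]
The second inequality is the IBE condition in $G^+$, written in terms of red-to-blue ratios. The third adds $r_q-1\ge0$ to the numerator and the denominator of a fraction below $1$. The last term is twice her current utility.
\end{proof}

\begin{theorem}\label{thm:approx}
For any $\tau\in[0,1]$, a $2$-approximate IAE of an SRSG with two colors can be computed in time $O(n^4m)$.
\end{theorem}
\begin{proof}
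As above, we may take $\tau=1$. Let every agent with more than $n$ edges keep only $n$ of them, and discard the resources that become inaccessible. Now $k\le n^2$, so the instance with dummies has $O(n^2)$ agents and $O(m)$ edges. Theorem~\ref{thm:main} and Lemma~\ref{lem:dummy} give a $2$-approximate IAE of the reduced instance in time $O(n^4m)$.

An agent who lost an edge still has $n$ resources, one of which no other agent uses. She can get utility $1$ there, so her current utility is at least $\frac12$. Thus, restoring her edges does not let her more than double it.
\end{proof}

Note that Lemma~\ref{lem:dummy} accepts any IBE of $G^+$. The greedy algorithm of \citet[Theorem~5]{GKLS} computes an IBE in time $O((m+k)\log k)$, and running it on $G^+$ gives a $2$-approximate IAE within the same bound. Exact IAE can be found in polynomial, though larger, time by the method of \citet{Alimi}.

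\section{Conclusion and Outlook}
With two colors, impact-blind agents sort themselves. Each improving move adds a sorted red--blue pair, and re-ranking the resources never lowers the count. This proves equilibrium existence and convergence within $n^2/4$ moves at once.

We do not claim that this bound is tight, and it would be interesting to determine the true length of the longest improving sequence. We also do not know whether a counting argument exists for impact-aware agents or for three or more colors, where the entropy potential remains the tool of choice.

\end{document}
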